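\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sinkhorn EM without singularities:\\ Minimax estimation of unrestricted mixtures\\ by entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the entropic optimal transport loss behind Sinkhorn EM (sEM) for mixtures of $K$ Gaussians on $\R^d$ with unknown covariances. The likelihood of this model is unbounded, and the usual remedies constrain or penalize the covariances. We show that the transport constraint alone repairs it, as soon as each component receives $d+1$ observations' worth of mass. For a sample of size $n$ from \emph{any} density, the loss of every such mixture exceeds the negative log-likelihood of the truth by a third of their squared Hellinger distance, up to an error $O(Kd^2\log n/n)$. The minimizer has no tuning parameter other than $K$. Fitted with twice the true number of components, it attains the minimax rate up to logarithmic factors over \emph{all} Gaussian mixtures, with no condition on the means, covariances, weights or separation. The same holds in every dimension for mixtures of arbitrary log-concave densities.
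\end{abstract}

\noindent\textbf{Keywords:} EM algorithm, unbounded likelihood, entropic optimal transport, log-concave densities, minimax rates.

\section{Introduction}

The maximum-likelihood estimator of a Gaussian mixture with unknown covariances does not exist. One component can shrink onto a single observation while the others explain the rest, and the likelihood then tends to infinity \citep{KW}. This happens even when the mixing weights are known. The EM algorithm can be drawn into these singularities, and the likelihood cannot be trusted to choose among its runs.

\citet{MNVN} proposed Sinkhorn EM (sEM), which minimizes a loss based on entropic optimal transport (OT). They showed that this loss dominates the negative log-likelihood, has the same population minimizer, and is easier to optimize in a two-component model. Their work raises the question of when the entropic-OT loss is the better criterion for \emph{estimation}. Later work on sEM bounds the variances from below to avoid degeneracy \citep{Mena}.

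In this work, we show that no such bound is needed. A component that must transport $d+1$ observations' worth of mass cannot collapse, for the same reason that one Gaussian can be fitted to $d+1$ points. It may still exploit nearly coplanar observations, and the true components may live on wildly different scales. We prove that neither effect costs more than a logarithmic factor.

\paragraph{Our contributions}
\begin{itemize}
\item We prove a finite-sample lower bound for the entropic-OT loss that is uniform over all means and covariances and holds for every data-generating density (Section~\ref{sec:loss}).
\item We extend sEM to unknown weights and show that it never degenerates. It coincides with standard EM whenever no component is short of mass (Section~\ref{sec:em}).
\item We show that the minimizer of the loss is minimax optimal up to logarithmic factors over all Gaussian mixtures, and over all mixtures of a fixed number of log-concave densities. At a fixed Gaussian mixture of the right order it is asymptotically efficient (Section~\ref{sec:risk}).
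\end{itemize}
The appendices contain all proofs.

\subsection{Related work}

The classical remedies for the unbounded likelihood restrict the ratios of the variances \citep{Hathaway} or penalize small covariances \citep{ChenTan}. They require a tuning choice, and their consistency theorems concern a fixed true mixture. Rates for likelihood methods are proved with the scales confined to a prescribed range \citep{GvdV,MM}, as are recent minimax results for the parameters \citep{Recent}. Mixtures of log-concave densities are also fitted by EM \citep{CW,CSS} and have the same singularities; \citet{HWY} obtain consistency by constraining the ratios of the heights of the components.

Without restrictions on the parameters, near-optimal rates are known for estimators built from tests or minimum-distance criteria. See \citet{Ashtiani} for Gaussian mixtures in total variation, \citet{Lecestre} for $\rho$-estimators of mixtures of VC classes in Hellinger distance, and \citet{CDSS} for univariate log-concave mixtures in total variation. The Gaussian rate is therefore not new. What is new is that an unpenalized criterion optimized by an EM algorithm attains it. We know of no earlier likelihood-type estimator that has been proved even uniformly consistent over either of our two classes.

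Requiring a minimum number of observations per component is an old idea. It appears in a conditional likelihood of \citet{Policello}, and for hard assignments in \citet{BBD} and \citet{GR}. Constrained E-steps are studied by \citet{Ganchev}. The link between entropic OT and likelihood goes back to \citet{RW}, and \citet{GM} analyze sample-based sEM in a two-component model.

Our proofs borrow three ideas. Describing a component relative to a few observations is a form of sample compression \citep{Ashtiani}. The union bound over descriptions follows \citet{BC}, with randomized descriptions as in \citet{BHLL} and multilevel sampling as in \citet{Giles}. Lemma~\ref{lem:hls} is a known determinant inequality \citep{Gressman,Valdimarsson}, which we reprove to control its constant.

\subsection{Entropic optimal transport}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with density $p$ on $\R^d$. Almost surely no $d+1$ of them lie on a hyperplane, and we assume this throughout. The class $\cF$ of components is either all nondegenerate Gaussian densities or all upper semicontinuous log-concave densities. A parameter $\theta=(\alpha,f_1,\dots,f_K)$ consists of positive weights summing to one and components $f_k\in\cF$, and $q_\theta=\sum_k\alpha_kf_k$.

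A matrix of \emph{responsibilities} is a matrix $w\in[0,1]^{n\times K}$ whose rows sum to one. Let $\Pi(\alpha)$ be the set of those with column sums $n\alpha_1,\dots,n\alpha_K$. The empirical entropic-OT loss of \citet{MNVN} is
\[
\hat L(\theta)=\min_{w\in\Pi(\alpha)}F(w,\theta),\qquad
F(w,\theta)=\frac1n\sum_{i,k}w_{ik}\log\frac{w_{ik}}{\alpha_kf_k(Y_i)},
\]
where terms with $w_{ik}=0$ vanish. Without the column constraints, the minimum is the negative log-likelihood $\hat\ell(q_\theta)$ \citep{NH}, where $\hat\ell(q)=-\frac1n\sum_i\log q(Y_i)$.

For nonnegative functions we write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The constant $C$ may change from line to line. It is universal in the Gaussian case and depends only on $d$ in the log-concave case.

\section{The entropic-OT loss does not overfit}\label{sec:loss}

In this section, we bound the loss from below. The known inequality $\hat L(\theta)\ge\hat\ell(q_\theta)$ gives no uniform bound, since for $K\ge2$ its right side has infimum $-\infty$ whatever the weights. Assume $n\ge K(d+1)$ and define
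\[
\Theta_n=\{\theta:\ n\alpha_k\ge d+1\text{ for all }k\}.
\]
This set places no restriction on the components. The number $d+1$ is the smallest integer that works.

\begin{proposition}\label{prop:exist}
The loss $\hat L$ attains a finite minimum on $\Theta_n$, and also when the weights are held fixed at any value allowed in $\Theta_n$. If instead $n\alpha_k\le d$ for some $k$, its infimum over the components is $-\infty$.
\end{proposition}

Finiteness does not say that the minimizer is any good. Our first theorem gives a quantitative bound, in terms of the rate
\begin{equation}\label{eq:rate}
\eps_n=\begin{cases}
Kd^2\log n/n&\text{Gaussian components},\\
(K/n)^{4/5}+K\log n/n&\text{log-concave components, }d=1,\\
(K/n)^{2/(d+1)}\log^{d+3}n&\text{log-concave components, }d\ge2.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:dom}
Let $p$ be any probability density on $\R^d$ and let $t\ge1$. With probability at least $1-2n^{-t}$,
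\[
\hat L(\theta)\ \ge\ \hat\ell(p)+\frac13h^2(p,q_\theta)-Ct\eps_n\qquad\text{for all }\theta\in\Theta_n.
\]
\end{theorem}

The density $p$ need not be a mixture, be bounded, or have any moments.

The proof starts from a geometric fact. A log-concave density can be large at $d+1$ points only if they span a small simplex. A determinant form of the Hardy--Littlewood--Sobolev inequality shows that, for every $p$, no simplex in the sample is much smaller than the values of $p$ at its vertices predict. So the $d+1$ most profitable units of mass in a column of $w$ gain at most $O(d^2\log n)$ over the truth. Once they are removed, all likelihood ratios that carry mass are bounded. We then describe each component in coordinates given by $d+1$ observations, which eliminates the unknown scales, and test the description on the other observations.

\section{Sinkhorn EM with unknown covariances and weights}\label{sec:em}

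Let $W$ be the set of responsibility matrices whose column sums are all at least $d+1$. Minimizing $\hat L$ over $\Theta_n$ amounts to minimizing $F$ jointly over $w\in W$ and $\theta$, which suggests the following method.

\paragraph{Sinkhorn EM with a mass floor:}
\begin{itemize}
\item E-step: Let $w^{(t+1)}=\argmin_{w\in W}F(w,\theta^{(t)})$.
\item M-step: Let $\alpha_k^{(t+1)}=\frac1n\sum_iw^{(t+1)}_{ik}$, and let $f_k^{(t+1)}$ maximize $\sum_iw_{ik}^{(t+1)}\log f(Y_i)$ over $f\in\cF$.
\end{itemize}
Replacing $W$ by $\Pi(\alpha)$ gives the original sEM with known weights. The M-step is the usual one. For Gaussians, the E-step has the form $w_{ik}\propto\alpha_ke^{u_k}f_k(Y_i)$ with $u_k\ge0$. It is computed by Sinkhorn's algorithm with the potentials clipped at zero \citep{Chizat}. If the ordinary responsibilities already lie in $W$, then $u=0$ and the step is exactly that of standard EM.

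\begin{theorem}\label{thm:alg}
For Gaussian components and any $\theta^{(0)}\in\Theta_n$, the iterates are well defined and $\hat L(\theta^{(t)})$ is nonincreasing. For $t\ge1$, all eigenvalues of all fitted covariances lie in a compact subset of $(0,\infty)$ that depends only on the sample. Every limit point of the iterates is a fixed point. The same is true of sEM with known weights.
\end{theorem}

\section{Risk analysis for Gaussian and log-concave mixtures}\label{sec:risk}

Let $\hat\theta$ be any measurable minimizer of $\hat L$ on $\Theta_n$, and write $\hat q=q_{\hat\theta}$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $p$ be any mixture of $K_0$ members of $\cF$, and let $K\ge2K_0-1$. With probability at least $1-C/n$,
\[
h^2(p,q_\theta)\le3\bigl(\hat L(\theta)-\hat L(\hat\theta)\bigr)+C\eps_n\qquad\text{for all }\theta\in\Theta_n.
\]
In particular, $\sup_p\E\,h^2(p,\hat q)\le C\eps_n$, where the supremum is over all such mixtures.
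\end{theorem}

Take $K=2K_0-1$. Learning Gaussian mixtures to total variation $\epsilon$ requires $K_0d^2/\epsilon^2$ samples up to logarithmic factors \citep{Ashtiani}. The Gaussian rate is thus optimal in $n$, $K_0$ and $d$ jointly, up to such factors. A single log-concave density already has minimax risk at least of order $n^{-4/5}$ for $d=1$ and $n^{-2/(d+1)}$ for $d\ge2$ \citep[Theorem~1]{KS}. For fixed $K_0$, the log-concave rate is thus optimal for $d=1$, and optimal up to logarithms for $d\ge2$. This extends to mixtures the optimality of log-concave maximum likelihood \citep{KS,KDR}.

Theorem~\ref{thm:main} does not follow from Theorem~\ref{thm:dom} by comparison with the truth. A rare component may contribute between $1$ and $d$ observations. These must share a fitted component with other observations, at a cost that has no uniform bound. The minimizer might conceivably spend all its components on reducing this cost and fit the bulk of the data badly. We exclude this by showing that the cost is, up to a small error, concave along the cycles of a transportation polytope. Hence $K_0-1$ extra components handle such observations as well as any larger number.

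If no component is very rare, the extra components are unnecessary, and the model need not be correct.

\begin{theorem}\label{thm:oracle}
\emph{(a)} Let $p$ be any density. Let $q=\sum_{k\le K}\beta_kg_k$, with $g_k\in\cF$, be any mixture such that $\KL(p\|q)<\infty$ and $n\int p\,\beta_kg_k/q\ge2(d+1)+16\log n$ for all $k$. Then
\[
\E\,h^2(p,\hat q)\le3\KL(p\|q)+C\eps_n .
\]
In particular, $\E\,h^2(p,\hat q)\le C\eps_n$ for every mixture of $K$ members of $\cF$ with weights at least $(2(d+1)+16\log n)/n$.

\emph{(b)} Let $p$ be a mixture of $K$ members of $\cF$, and suppose the numbers $N_k$ of observations drawn from each component are known. When $\min_kN_k\ge d+1$, let $\tilde q$ minimize $\hat L$ with the weights fixed at $N_k/n$. Then $\E[h^2(p,\tilde q);\,\min_kN_k\ge d+1]\le C\eps_n$.
\end{theorem}

Part (b) concerns exactly the criterion of \citet{MNVN}. Finally, in regular cases the loss selects the correct root of the likelihood equations.

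\begin{proposition}\label{prop:eff}
Let $\cF$ be the Gaussian class, and fix a mixture $p$ of exactly $K$ distinct Gaussians. As $n\to\infty$, $\hat\theta$ is a local maximizer of the likelihood with probability tending to one. After relabeling, it is consistent and asymptotically normal, with covariance the inverse Fisher information.
\end{proposition}

These results concern the loss. We do not claim that sEM always finds its global minimum, although Theorems~\ref{thm:dom} and~\ref{thm:main} apply to every iterate of every run. We do not know whether $2K_0-1$ can be replaced by $K_0$ in Theorem~\ref{thm:main}.

\appendix
\section{Omitted Proofs}

For $y_0,\dots,y_d\in\R^d$, let $V(y_0,\dots,y_d)$ be the absolute determinant of the matrix with rows $(1,y_i)$. It is $d!$ times the volume of their simplex.

Given $T\subset[n]$ with $|T|\ge d+1$, choose an ordered $(d+1)$-tuple in $T$ that maximizes $V$. We call it the \emph{anchor} of $T$. \emph{Anchor coordinates} are the affine coordinates in which these points are $0,e_1,\dots,e_d$. By maximality and Cramer's rule, all $Y_i$ with $i\in T$ then lie in $[-1,1]^d$. The class $\cF$, ratios of densities and $h$ are invariant under affine changes of coordinates.

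We also write
\[
G(w,\theta)=n\bigl(\hat\ell(p)-F(w,\theta)\bigr)=\sum_{i,k}w_{ik}\log\frac{\alpha_kf_k(Y_i)}{w_{ik}\,p(Y_i)}.
\]

\subsection{Proof of Proposition~\ref{prop:exist}}

Every $x$ in the polytope $\{x\in[0,1]^n:\sum_ix_i\ge d+1\}$ has at least $d+1$ positive entries. The corresponding observations do not lie on a hyperplane, so $\max_{f\in\cF}\sum_ix_i\log f(Y_i)$ is finite and attained. For the log-concave class this is Theorem~2.2 of \citet{DSS}. The maximum is a finite convex function of $x$ on a polytope, hence upper semicontinuous \citep[Theorem~10.2]{Rock}.

For given $w$, the best weights are the column means of $w$. Thus $w\mapsto\min_\theta F(w,\theta)$ is lower semicontinuous on the compact set $W$, and
\begin{equation}\label{eq:joint}
\min_{\theta\in\Theta_n}\hat L(\theta)=\min_{w\in W}\min_\theta F(w,\theta)
\end{equation}
is attained. For fixed weights, replace $W$ by $\Pi(\alpha)$.

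If $n\alpha_k\le d$, choose $w\in\Pi(\alpha)$ whose $k$th column is supported on $\{1,\dots,d\}$. Let $f_k$ be a Gaussian that flattens onto a hyperplane through $Y_1,\dots,Y_d$, and fix the other components at any Gaussians. Then $F(w,\theta)\to-\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:dom}}

By Lemma~\ref{lem:hls}, Markov's inequality and a union bound, with probability at least $1-n^{-t}$ every set $B\subset[n]$ of size $d+1$ satisfies
\[
V(Y_B)^{-1}\prod_{i\in B}p(Y_i)^{-1/(d+1)}\le(\kappa^dn^{d+1+t})^2.
\]
If $f$ is a log-concave density, Jensen's inequality on the simplex spanned by $Y_B$ gives
\[
1\ge\frac{V(Y_B)}{d!}\prod_{i\in B}f(Y_i)^{1/(d+1)}.
\]
Put $b=\log d!+2\log(\kappa^dn^{d+1+t})\le Ctd\log n$. Combining the two bounds and averaging over $B\subset T$, we get
\begin{equation}\label{eq:spike}
\sum_{i\in T}\log\frac{f(Y_i)}{p(Y_i)}\le|T|\,b\qquad\text{for all log-concave $f$ and all $|T|\ge d+1$.}
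\end{equation}

We prove a stronger form of the theorem, which is also needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:master}
With probability at least $1-2n^{-t}$, \eqref{eq:spike} holds and so does the following. For every $\theta\in\Theta_n$ with $\hat L(\theta)<\infty$ there are log-concave densities $f_k'$, a matrix $w'\in W$, and a matrix $0\le v^0\le w'$ with column sums $d+1$, with these properties. The ratios $r_{ik}=f'_k(Y_i)/p(Y_i)$ are positive where $w'_{ik}>0$, we have $\sum v^0_{ik}\log r_{ik}\le K(d+1)b$, and for every $v$ with $v^0\le v\le w'$,
\begin{equation}\label{eq:master}
n\bigl(\hat\ell(p)-\hat L(\theta)\bigr)\le\sum_{i,k}v_{ik}\log(nr_{ik})-\frac n3h^2(p,q_\theta)+Ctn\eps_n.
\end{equation}
\end{proposition}

Theorem~\ref{thm:dom} is the case $v=v^0$.

\begin{proof}
\emph{Step 0: the event.} Let $\cG_m$ be the families of Lemma~\ref{lem:code}. A \emph{description} consists of $K$ ordered tuples $S_k$ of $d+1$ distinct indices, integers $m_k\in[n]$, and functions $g_k\in\cG_{m_k}$. We read $g_k$ in the anchor coordinates of $S_k$, and transport it to the original coordinates as one would a density. Set
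\[
S=\bigcup_kS_k,\qquad \bar q=\frac pn+\sum_k\frac{m_k}ng_k,\qquad\Lambda=K(d+2)\log n+\sum_k\len(g_k).
\]
The sum of $e^{-\Lambda}$ over all descriptions is at most one. Given $Y_S$, the function $\bar q$ is fixed and the other observations are i.i.d. So $\prod_{i\notin S}(\bar q/p)^{1/2}(Y_i)$ has conditional mean $(\int\sqrt{\bar qp})^{n-|S|}$. Moreover,
\[
2\log\int\sqrt{\bar qp}\le2\int\sqrt{\bar qp}-2=\int\bar q-1-h^2(\bar q,p).
\]
By Markov's inequality and a union bound, with probability at least $1-n^{-t}$ all descriptions satisfy
\begin{equation}\label{eq:union}
\sum_{i\notin S}\log\frac{\bar q(Y_i)}{p(Y_i)}\le(n-|S|)\Bigl(\int\bar q-1-h^2(\bar q,p)\Bigr)+2\Lambda+2t\log n.
\end{equation}
Fix a sample satisfying \eqref{eq:spike} and \eqref{eq:union}. Fix also $\theta$, and let $w\in\Pi(\alpha)$ attain $\hat L(\theta)$.

\emph{Step 1: rounding.} Consider the matrices $x$ with $\lfloor nw_{ik}\rfloor\le x_{ik}\le\lceil nw_{ik}\rceil$, row sums $n$, and column sums at least $n\lfloor n\alpha_k\rfloor$. They form a network-flow polytope with integer bounds, so its vertices are integral. It contains $nw$. At some vertex $x$, the linear function $\sum x_{ik}\log(\alpha_kf_k(Y_i)/p(Y_i))$ is therefore at least its value at $nw$. Put $w'=x/n$. Each entry moves by at most $1/n$, so each term $w_{ik}\log w_{ik}$ moves by at most $C\log n/n$. Hence
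\begin{equation}\label{eq:s1}
G(w,\theta)\le G(w',\theta)+CK\log n.
\end{equation}
The positive entries of $w'$ are at least $1/n$, and its $k$th column sum is at least $\max\{d+1,n\alpha_k/2\}$.

\emph{Step 2: removing the scales.} Let $S_k$ be the anchor of the support of the $k$th column of $w'$. Let $u_k$ be the uniform density on the cube $[-1,1]^d$ of its anchor coordinates. Define
\[
f_k'=\begin{cases}u_k&\text{if }\sum_iw'_{ik}\log\bigl(u_k(Y_i)/f_k(Y_i)\bigr)\ge4\sum_iw'_{ik},\\ f_k&\text{otherwise.}\end{cases}
\]
Put $\theta'=(\alpha,f')$ and $q'=\sum_k\alpha_kf'_k$. Each replacement increases $G(w',\cdot)$ by at least $2n\alpha_k$. By joint convexity, $h^2(q_\theta,q')$ is at most twice the total weight of the replaced components. Thus
\begin{equation}\label{eq:s2}
G(w',\theta)\le G(w',\theta')-nh^2(q_\theta,q').
\end{equation}
The normalized $k$th column gives weight at least $n^{-2}$ to each anchor point. By Lemma~\ref{lem:tame}, every $f'_k$ belongs, in its anchor coordinates, to the deterministic class $\cT$ defined after that lemma.

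\emph{Step 3: removing the spikes.} In column $k$, order the observations by decreasing $r_{ik}$, and let $v^0$ take the first $d+1$ units of the mass of $w'$. Its entries are at most one. So $\sum_iv^0_{ik}\log r_{ik}$ is at most the sum of the $d+1$ largest values of $\log r_{ik}$, which is at most $(d+1)b$ by \eqref{eq:spike}. If $w'_{ik}>v^0_{ik}$, then $i$ is not among the first $d+1$ observations in this order, and \eqref{eq:spike} gives $r_{ik}\le e^b$.

Now let $v^0\le v\le w'$ and $z=w'-v$. Since $v,z\le w'$,
\begin{align}
G(w',\theta')&\le\sum_{i,k}v_{ik}\log(nr_{ik})+\sum_{i,k}\Bigl(v_{ik}\log\frac{\alpha_k/n}{v_{ik}}+z_{ik}\log\frac{\alpha_k\min\{r_{ik},e^b\}}{z_{ik}}\Bigr)\notag\\
&\le\sum_{i,k}v_{ik}\log(nr_{ik})+\sum_i\log\Bigl(\frac1n+\sum_k\alpha_k\min\{r_{ik},e^b\}\Bigr)\notag\\
&\le\sum_{i,k}v_{ik}\log(nr_{ik})+K(d+1)(b+1)+\sum_{i\notin S}\log\Bigl(\frac1n+\frac{q'(Y_i)}{p(Y_i)}\Bigr).\label{eq:s3}
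\end{align}
The second line is Jensen's inequality in each row, whose $2K$ weights $v_{ik},z_{ik}$ sum to one.

\emph{Step 4: testing on the other observations.} Let $m_k=\lceil n\alpha_k\rceil$, and let $g_k$ be the random element of $\cG_{m_k}$ that Lemma~\ref{lem:code} assigns to $f_k'$. In this step $\E$ refers only to this auxiliary randomness. Since $\sum_km_k\le n+K$ and the function $R$ of that lemma is increasing and concave,
\[
\E\Lambda\le Cn\eps_n,\qquad\eta:=\E\int\bar q-1\le C\eps_n.
\]
The log-sum-exp function is convex and increasing, so $\E\log\bar q\ge\log(p/n+q')$ pointwise. In particular $\E\sqrt{\bar q}\ge\sqrt{q'}$, which gives $\E h^2(\bar q,q')\le\eta$. By the triangle inequality, $\E h^2(\bar q,p)\ge\frac12h^2(p,q')-\eta$. Averaging \eqref{eq:union}, and using $|S|\le K(d+1)$ and $h^2(p,q')\le2$, we obtain
\begin{equation}\label{eq:s4}
\sum_{i\notin S}\log\Bigl(\frac1n+\frac{q'(Y_i)}{p(Y_i)}\Bigr)\le-\frac n2h^2(p,q')+Ctn\eps_n.
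\end{equation}
Finally, $h^2(p,q_\theta)\le\frac32h^2(p,q')+3h^2(q_\theta,q')$. Combining \eqref{eq:s1}--\eqref{eq:s4} proves \eqref{eq:master}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

For $w\in W$, each weighted covariance matrix is positive definite and continuous in $w$. So the M-step is a continuous map on the compact set $W$, which gives the eigenvalue bounds. Since $w^{(t+1)}\in\Pi(\alpha^{(t+1)})$ and $\Pi(\alpha^{(t)})\subset W$,
\[
\hat L(\theta^{(t+1)})\le F(w^{(t+1)},\theta^{(t+1)})\le F(w^{(t+1)},\theta^{(t)})\le\hat L(\theta^{(t)}).
\]
The E-step minimizes a jointly continuous function, strictly convex in $w$, over a fixed compact convex set. It is therefore continuous in $\theta$, and so is $\Phi(\theta)=\min_{w\in W}F(w,\theta)$. The M-step has a unique solution, so an iteration strictly decreases $\Phi$ except at a fixed point. As $\Phi(\theta^{(t)})$ converges, continuity shows that every limit point is fixed. The argument is unchanged with $\Pi(\alpha)$ in place of $W$. \qed

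\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $n\ge2K(d+1)$, since otherwise $\eps_n$ is bounded below. Write $p=\sum_{j\le K_0}\alpha_j^*f_j^*$. Let $\Sigma_j$ be the covariance of $f_j^*$ and $Z_i$ the latent label of $Y_i$. For $T\subset[n]$, let $\nu(T)\in\mathbb N^{K_0}$ count the labels in $T$, and put
\[
D(T)=\det\sum_{i\in T}(1,Y_i)(1,Y_i)^\top.
\]
For $|\nu|=\sum_j\nu_j\ge d+1$, let $\psi(\nu)$ be the expectation of $\log D$ for independent points of which $\nu_j$ are drawn from $f_j^*$. Define
\[
\Gamma(\nu)=-\frac{|\nu|}2\psi(\nu)+\frac12\sum_j\nu_j\log\det\Sigma_j.
\]
The first lemma says that $\Gamma$ measures what one component can gain on a set of observations. The second is the convexity property behind the theorem.

\begin{lemma}\label{lem:typical}
Suppose $K_0\le K$. The function $\psi$ is finite, and the following hold with probability at least $1-C/n$.
\begin{itemize}
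\item[(a)] For every $T$ with $|T|\ge d+1$, every log-concave density $f$ satisfies
\[
\sum_{i\in T}\log\frac{f(Y_i)}{p(Y_i)}\le\Gamma(\nu(T))+C|T|d\log n,
\]
and for some Gaussian $f$ the left side is at least $\Gamma(\nu(T))-C|T|d\log n$.
\item[(b)] For every $I\subset[n]$ with $n-|I|\le3K(d+1)$, there are responsibilities $(w_{ij})_{i\in I,\,j\le K_0}$ with column sums $\nu(I)$ such that
\[
\sum_{i\in I}\sum_jw_{ij}\log\frac{\alpha_j^*f_j^*(Y_i)}{w_{ij}\,p(Y_i)}\ge-CKd\log n.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each of the following fails with probability at most $2n^{-2}$:
\[
\alpha^*_{Z_i}\ge n^{-3},\qquad p(Y_i)\le n^2f^*_{Z_i}(Y_i),\qquad(\det\Sigma_{Z_i})^{1/2}f^*_{Z_i}(Y_i)\ge n^{-2}(2n^2)^{-d}.
\]
The second follows from Markov's inequality. For the third, the standardized observation leaves $[-n^2,n^2]^d$ with probability at most $d/n^4$, and the part of that cube where the bound fails has mass at most $n^{-2}$. Together with Lemma~\ref{lem:env}, these bounds give
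\begin{equation}\label{eq:height}
\bigl|\log p(Y_i)+\tfrac12\log\det\Sigma_{Z_i}\bigr|\le Cd\log n\qquad\text{for all }i.
\end{equation}

Condition on the labels. By Lemma~\ref{lem:neg}, Markov's inequality and a union bound, with probability at least $1-2/n$ the ratio $V(Y_B)^2/\E V(Y_B)^2$ lies in $[n^{-Cd},n^{Cd}]$ for all $B$ of size $d+1$. The Cauchy--Binet formula reads $D(T)=\sum_{B\subset T}V(Y_B)^2$, so the same holds for $D(T)/\E D(T)$. Jensen's inequality and Lemma~\ref{lem:neg} also give
\[
\log\E D(T)\ge\psi(\nu(T))\ge\max_{B\subset T}\bigl(-4\log\E V(Y_B)^{-1/2}\bigr)\ge\log\E D(T)-Cd\log n.
\]
Thus $\psi$ is finite. The value $V_T$ of $V$ at the anchor of $T$ satisfies $V_T^2\le D(T)\le n^{d+1}V_T^2$, and so $|\log V_T-\frac12\psi(\nu(T))|\le Cd\log n$.

Passing to anchor coordinates multiplies densities by $V_T$. In those coordinates, the average of $\log f$ over $T$ is at most $Cd\log n$ by Lemma~\ref{lem:tame}. For the standard Gaussian it is at least $-Cd$. With \eqref{eq:height}, this proves (a).

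(b) Given the sample, the labels in $I$ have the product law $P=\bigotimes_i\pi_i$, where $\pi_{ij}=\alpha_j^*f_j^*(Y_i)/p(Y_i)$. There are at most $n^{CKd}$ pairs consisting of a set $I$ and a count vector. Hence, with probability at least $1-1/n$, for every $I$ the realized count vector has $P$-probability at least $n^{-CKd}$, for a larger $C$. Let $P'$ be $P$ conditioned on that count vector, and let $w_i$ be its marginals. The column sums of $w$ are $\nu(I)$. Subadditivity of entropy gives $\sum_i\KL(w_i\|\pi_i)\le\KL(P'\|P)\le CKd\log n$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:convex}
For $|\nu|\ge d-1$ and labels $j,l$,
\[
\Gamma(\nu+2e_j)+\Gamma(\nu+2e_l)\ge2\Gamma(\nu+e_j+e_l).
\]
\end{lemma}

\begin{proof}
We must prove the reverse inequality for $\psi$. Condition on $|\nu|$ points with label counts $\nu$. Let $M$ be the sum of their matrices $(1,Y_i)(1,Y_i)^\top$, plus $\epsilon I$. For $x\in\R^{d+1}$ put $a(x)=1+x^\top M^{-1}x$ and $\bar x=M^{-1/2}x/\sqrt{a(x)}$. Then $\det(M+xx^\top+yy^\top)=a(x)a(y)(1-\langle\bar x,\bar y\rangle^2)\det M$, so
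\[
\log\det(M+xx^\top+yy^\top)=\log\det M+\log a(x)+\log a(y)-\sum_{m\ge1}\frac{\langle\bar x^{\otimes2m},\bar y^{\otimes2m}\rangle}m.
\]
Let $\mu_j$ be the law of $(1,Y)$ for $Y\sim f_j^*$. Integrate this identity against $(\mu_j-\mu_l)\otimes(\mu_j-\mu_l)$. The first three terms vanish, and the last gives
\[
-\sum_{m\ge1}\frac1m\Bigl\|\int\bar x^{\otimes2m}\,d(\mu_j-\mu_l)\Bigr\|^2\le0.
\]
Average over $M$, and let $\epsilon\downarrow0$ by monotone convergence.
\end{proof}

We now prove the theorem. Work on the events of Lemma~\ref{lem:typical} and of Proposition~\ref{prop:master} with $t=1$. Fix $\theta\in\Theta_n$ with finite loss, and take $f',w',v^0,r$ from that proposition. We will choose $v$ in \eqref{eq:master}, and then build a competitor that gains as much as $v$ does.

\emph{Step 1: choosing $v$.} Call a label \emph{exhausted} if $w'-v^0$ has total mass less than $d+1$ on the rows with that label. Let $v=w'$ on rows with exhausted labels, and $v=v^0$ on the other rows. The total mass of $v$ is at most $2K(d+1)$.

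Consider the matrices with $0\le x_{ik}\le\lceil v_{ik}\rceil$, row sums at most one and column sums at least $d+1$, whose total on each label lies between the floor and the ceiling of that of $v$. These are the flows in a network with layers source, labels, observations, columns and sink. The bounds are integers and $v$ is feasible, so some integral flow has $\sum x_{ik}\log r_{ik}\ge\sum v_{ik}\log r_{ik}$.

The columns of this flow are the indicators of disjoint sets $T_1,\dots,T_K$. Each has size at least $d+1$, and their total size is at most $3K(d+1)$. For each label, the number of its observations outside $\bigcup_kT_k$ is zero if it is exhausted, and at least $d+1$ otherwise. By \eqref{eq:master} and Lemma~\ref{lem:typical}(a),
\begin{equation}\label{eq:upper}
n\bigl(\hat\ell(p)-\hat L(\theta)\bigr)\le\sum_k\Gamma(\nu(T_k))-\frac n3h^2(p,q_\theta)+Cn\eps_n.
\end{equation}

\emph{Step 2: cancelling cycles.} Consider all partitions of $\bigcup_kT_k$ into sets $T_k'$ with $|T'_k|=|T_k|$ and $\sum_k\Gamma(\nu(T_k'))\ge\sum_k\Gamma(\nu(T_k))$. Choose one for which the matrix $(\nu_j(T'_k))_{j,k}$ has the fewest positive entries. These entries define a bipartite graph between labels and sets.

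Suppose the graph has a cycle. Adding $s$ and $-s$ alternately along it preserves both margins of the matrix. This is feasible for the integers $s$ in an interval that contains $-1$ and $1$, and each such matrix comes from a partition. Every set on the cycle moves in a direction $e_j-e_l$, so $\sum_k\Gamma$ is convex in $s$ by Lemma~\ref{lem:convex}. At one endpoint the sum is no smaller and an entry has vanished, a contradiction.

The graph is therefore a forest. Say that $T'_1,\dots,T'_m$ are the sets containing more than one label. They span at least $2m$ edges on $m+K_0$ vertices, so $m\le K_0-1$. For the other sets, \eqref{eq:spike} and Lemma~\ref{lem:typical}(a) give $\Gamma(\nu(T_k'))\le C|T_k'|d\log n$. Hence
\begin{equation}\label{eq:forest}
\sum_{k\le m}\Gamma(\nu(T_k'))\ge\sum_{k\le K}\Gamma(\nu(T_k))-Cn\eps_n.
\end{equation}

\emph{Step 3: the competitor.} Let $I$ be the complement of $T_1'\cup\dots\cup T_m'$. Every entry of $\nu(I)$ is zero or at least $d+1$. Assign each $T'_k$, $k\le m$, wholly to its own component, with weight $1/n$ and the Gaussian of Lemma~\ref{lem:typical}(a). On $I$, use the true components with weights $(1-m/n)\alpha_j^*$ and the responsibilities of Lemma~\ref{lem:typical}(b). Since $m\le n/2$, the resulting value of $G$ is at least
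\[
\sum_{k\le m}\Gamma(\nu(T_k'))-CKd^2\log n.
\]
Delete the empty columns and renormalize the weights, which can only increase $G$. At most $2K_0-1\le K$ columns remain, each of mass at least $d+1$. While there are fewer than $K$, one has mass at least $2(d+1)$. Splitting it and its weight into equal halves leaves $G$ unchanged. We arrive at a matrix in $W$, so \eqref{eq:joint} and \eqref{eq:forest} give
\[
n\bigl(\hat\ell(p)-\hat L(\hat\theta)\bigr)\ge\sum_k\Gamma(\nu(T_k))-Cn\eps_n.
\]
Subtracting \eqref{eq:upper} proves the first claim. The risk bound follows because $h^2\le2$ for densities. \qed

\subsection{Proof of Theorem~\ref{thm:oracle} and Proposition~\ref{prop:eff}}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
(a) Each column sum of $w_{ik}=\beta_kg_k(Y_i)/q(Y_i)$ is a sum of independent variables in $[0,1]$, with mean $\mu\ge2(d+1)+16\log n$. It falls below $\mu/2$ with probability at most $e^{-\mu/8}\le n^{-2}$. So $w\in W$ with probability at least $1-1/n$, and then \eqref{eq:joint} gives $\hat L(\hat\theta)\le\hat\ell(q)$. By Theorem~\ref{thm:dom},
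\[
\E\,h^2(p,\hat q)\le3\E\bigl(\hat\ell(q)-\hat\ell(p)\bigr)_++C\eps_n.
\]
The difference has mean $\KL(p\|q)$. By Markov's inequality it is below $-s$ with probability at most $e^{-ns}$, so its negative part has mean at most $1/n$.

(b) Apply Lemma~\ref{lem:typical}(b) with $I=[n]$, and replace $\alpha^*$ by the column means $N/n$. With probability at least $1-C/n$ this gives $\hat L(N/n,f^*)\le\hat\ell(p)+CKd\log n/n$. Theorem~\ref{thm:dom} is uniform in the weights, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
By Theorem~\ref{thm:oracle}(a), $\hat q\to p$ in $L^1$ in probability. Take any sequence of $K$-component mixtures converging to $p$ in $L^1$, and pass to a subsequence along which the weights converge. Components with positive limiting weight are tight and uniformly integrable, so along a further subsequence they converge to nondegenerate Gaussians. The limit is a representation of $p$ with at most $K$ components. Finite Gaussian mixtures are identifiable \citep{YS}, so it is the true one. Hence $\hat\theta$ is consistent up to relabeling.

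Let $U$ be a small compact neighborhood of the true parameter. By the uniform law of large numbers, with probability tending to one the ordinary responsibilities of every $\theta\in U$ lie in $W$. Then $\min_{w\in W}F(w,\theta)=\hat\ell(q_\theta)$ on $U$. By \eqref{eq:joint}, $\hat\theta$ minimizes the left side globally. It is therefore a local maximizer of the likelihood whenever it is interior to $U$. Consistent roots of the likelihood equations have the stated normal limit \citep[Theorem~3.1]{RedW}.
\end{proof}

\section{Technical results}

\subsection{Random simplices}

\begin{lemma}\label{lem:hls}
There is a universal $\kappa\ge1$ such that, for independent $X_0,\dots,X_d\in\R^d$ with arbitrary densities $p_0,\dots,p_d$,
\[
\E\Bigl[V(X_0,\dots,X_d)^{-1/2}\prod_{i=0}^dp_i(X_i)^{-1/(2d+2)}\Bigr]\le\kappa^d.
\]
\end{lemma}

\begin{proof}
The Hardy--Littlewood--Sobolev inequality on the line \citep[Theorem~4.3]{LL} states that $\iint f(x)g(y)|x-y|^{-1/2}\le\kappa\|f\|_{4/3}\|g\|_{4/3}$. So independent real variables $\xi,\xi'$ with densities $c,c'$ satisfy
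\[
\E\bigl[|\xi+\xi'+s|^{-1/2}\bigl(c(\xi)c'(\xi')\bigr)^{-1/4}\bigr]\le\kappa\qquad\text{for all }s\in\R.
\]
Let $\xi_0,\dots,\xi_d$ be independent with densities $c_i$, let $a_i\ne0$, and put $\gamma=1/(2d+2)$. Apply this bound to each of the $d+1$ cyclically consecutive pairs among the $a_i\xi_i$, conditioning on the other variables. H\"older's inequality then gives
\begin{equation}\label{eq:oned}
\E\Bigl[\Bigl|\sum_ia_i\xi_i\Bigr|^{-1/2}\prod_ic_i(\xi_i)^{-\gamma}\Bigr]\le\kappa\prod_i|a_i|^{-\gamma}.
\end{equation}
This includes the case $d=1$ of the lemma.

For $d\ge2$ write $X_i=(\xi_i,X_i')$. Let $g_i$ be the density of $X_i'\in\R^{d-1}$ and $c_i$ the conditional density of $\xi_i$. Expanding the determinant gives $V=|\sum_i\pm V_i\xi_i|$, where $V_i=V((X_j')_{j\ne i})>0$ almost surely. Apply \eqref{eq:oned} conditionally on all the $X'_i$. The expectation in the lemma is at most
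\[
\kappa\,\E\prod_i\bigl(V_i\,g_i(X_i')\bigr)^{-\gamma}=\kappa\,\E\prod_i\Bigl(V_i^{-1/2}\prod_{j\ne i}g_j(X_j')^{-1/(2d)}\Bigr)^{1/(d+1)}.
\]
H\"older's inequality and induction bound this by $\kappa\cdot\kappa^{d-1}$.
\end{proof}

\begin{lemma}\label{lem:neg}
If the densities in Lemma~\ref{lem:hls} are log-concave, then $\E V^{-1/2}\le e^{Cd\log(2d)}(\E V^2)^{-1/4}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:env} below, a real log-concave variable $\xi$ with mean $\mu$ and variance $\sigma^2$ has density at most $C\sigma^{-1}e^{-|s-\mu|/\sigma}$ at $s$. This is at most $C/\|\xi\|_2$ for $|s|\le\|\xi\|_2/4$, as one sees by treating $|\mu|\le\sigma$ and $|\mu|>\sigma$ separately. Hence $\E|\xi|^{-1/2}\le C(\E\xi^2)^{-1/4}$, and this also holds for nonzero constants.

Let $Q_i=\E[V^2\mid X_0,\dots,X_i]$ and $Q_{-1}=\E V^2$. Given $X_0,\dots,X_{i-1}$, the variable $Q_i$ is a sum of $d+1$ squares of affine functions of $X_i$. One of these squares has conditional mean at least $Q_{i-1}/(d+1)$. Affine images of log-concave vectors are log-concave, so
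\[
\E[Q_i^{-1/4}\mid X_0,\dots,X_{i-1}]\le C(d+1)^{1/4}Q_{i-1}^{-1/4}.
\]
Iterate from $i=d$ down to $i=0$.
\end{proof}

\subsection{Log-concave densities in anchor coordinates}

A density is \emph{isotropic} if it has mean zero and identity covariance. Every $f\in\cF$ can be written as $f(y)=|\det A|f_0(Ay+a)$ with $f_0\in\cF$ isotropic.

\begin{lemma}\label{lem:env}
An isotropic log-concave density satisfies $\log f_0(x)\le Cd\log(2d)-|x|/\sqrt d$, with $C$ universal.
\end{lemma}

\begin{proof}
We use two facts from \citet[Theorem~5.14 and Lemma~5.17]{LV}: $f_0\ge2^{-8d}$ on the ball of radius $1/9$ about the origin, and $\{|x|>s\sqrt d\}$ has mass at most $e^{1-s}$. By log-concavity, $f_0\ge2^{-4d}\sqrt{f_0(x)}$ on the ball of radius $1/18$ about $x/2$. That ball has volume at least $(9\sqrt d)^{-d}$ and mass at most $\exp(2-|x|/(2\sqrt d))$.
\end{proof}

\begin{lemma}\label{lem:tame}
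Let $\lambda$ be a finitely supported probability measure giving mass at least $n^{-2}$ to each of $0,e_1,\dots,e_d$. Let $f=|\det A|f_0(A\cdot+a)$ with $f_0$ isotropic and log-concave. Then $\int\log f\,d\lambda\le Cd\log n$. If $\int\log f\,d\lambda\ge-d\log2-4$, then for a universal $C_0$,
\begin{equation}\label{eq:tame}
\text{all entries of $(A,a)$ are at most $n^{C_0}$ in absolute value, and }|\det A|\ge n^{-C_0d}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$ be the largest value of $|Ay+a|$ over $y\in\{0,e_1,\dots,e_d\}$. The vector $a$ and the columns of $A$ have norm at most $2\rho$. By Lemma~\ref{lem:env}, Hadamard's inequality and $d<n$,
\[
\int\log f\,d\lambda\le\log|\det A|+Cd\log n-\rho/n^3\le d\log(2\rho)+Cd\log n-\rho/n^3.
\]
Maximizing over $\rho$ gives the first claim. Under the stated lower bound, the first inequality bounds $|\det A|$ from below and the second gives $\rho\le n^C$.
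\end{proof}

Let $\cT$ consist of the uniform density on $[-1,1]^d$ and of all $f\in\cF$ with a representation satisfying \eqref{eq:tame}. Set $R(m)=0$, $m^{1/5}$ and $m^{(d-1)/(d+1)}\log^{d+3}n$ in the three cases of \eqref{eq:rate}. Then $K(d^2\log n+R(2n/K))\le Cn\eps_n$.

\begin{lemma}\label{lem:code}
For each $m\in[n]$ there is a finite family $\cG_m$ of nonnegative integrable functions, with lengths satisfying $\sum_{g\in\cG_m}e^{-\len(g)}\le1$, such that the following holds. For every $f\in\cT$ there is a random $g\in\cG_m$ with $\E\log g\ge\log f$ everywhere and
\[
\E\len(g)+m\Bigl(\E\int g-1\Bigr)\le C\bigl(d^2\log n+R(m)\bigr).
\]
Both terms on the left are nonnegative.
\end{lemma}

\begin{proof}
The last assertion follows from Jensen's inequality. The uniform density is represented by itself.

\emph{Reduction to a bounded class.} For $(A,a)$ as in \eqref{eq:tame}, let $U(A,a)$ be the set of pairs $((I+E)A,(I+E)a+e)$, where the entries of $E$ and $e$ are at most $1/(2d)$ in absolute value. Its volume is $|\det A|^dd^{-d(d+1)}\ge n^{-Cd^2}$, and it lies in a fixed cube of volume $n^{Cd^2}$. A maximal disjoint family of these sets thus has at most $n^{Cd^2}$ members.

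Every $U(A,a)$ meets a member $U(A',a')$ of that family. If $AY+a$ is isotropic, then
\[
A'Y+a'=(I+E')^{-1}\bigl((I+E)(AY+a)+e-e'\bigr),
\]
where $E,E',e,e'$ have norm at most $1/2$. This vector has mean of norm at most $2$ and covariance between $I/9$ and $9I$. Let $\cF_0$ be the set of members of $\cF$ with these two properties. At a cost of $Cd^2\log n$ in length, it suffices to treat $f\in\cF_0$.

\emph{Gaussians.} Let $f$ have parameters $(\mu,\Sigma)$, and put $\eta=1/(nd)$. Round the entries of $\mu$ and $\Sigma+2\eta I$ to multiples of $\eta/d$. The result $(\mu',\Sigma')$ satisfies $|\mu-\mu'|\le\eta$ and $\eta I\preceq\Sigma'-\Sigma\preceq3\eta I$. The corresponding density $f'$ satisfies
\[
\sup\frac f{f'}=\Bigl(\frac{\det\Sigma'}{\det\Sigma}\Bigr)^{1/2}\exp\Bigl(\tfrac12(\mu-\mu')^\top(\Sigma'-\Sigma)^{-1}(\mu-\mu')\Bigr)\le e^{14/n}.
\]
Take $g=e^{14/n}f'$. There are at most $n^{Cd^2}$ possibilities.

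\emph{Log-concave densities, $d\le2$.} \citet[Theorem~8 of the arXiv version]{KS} consider the log-concave densities with mean in the unit ball and covariance in a fixed neighborhood of $I$. They bound the logarithm of the Hellinger $\epsilon$-bracketing number by $C\epsilon^{-1/2}$ for $d=1$, and by $C\epsilon^{-1}\max\{1,\log(1/\epsilon)\}^{3/2}$ for $d=2$. Finitely many affine images of that class cover $\cF_0$. For $1/(2n)\le\epsilon\le1$, the bound for $\cF_0$ is thus $\tau\epsilon^{-d/2}$, where $\tau=C$ if $d=1$ and $\tau=C\log^{3/2}n$ if $d=2$.

Let $\epsilon_j=2^{-j}m^{-2/(d+4)}$, and let $J\ge0$ be the first index with $\epsilon_J\le1/m$. Let $u_j$ be the minimum of the upper brackets of $f$ at scales $\epsilon_0,\dots,\epsilon_j$. Then $u_0\ge\dots\ge u_J\ge f$ and $\int(u_j-f)^2/u_0\le4\epsilon_j^2$. With independent Bernoulli variables $\xi_j$ of mean $\pi_j=2^{-3j/2}$, set
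\[
g=u_0e^{-X},\qquad X=\sum_{j=1}^J\frac{\xi_j}{\pi_j}\,\frac{u_{j-1}-u_j}{u_0},
\]
and $g=0$ where $u_0=0$. Then $\E\log g=\log u_0-1+u_J/u_0\ge\log u_J\ge\log f$. Since $X\ge0$, we have $e^{-X}\le1-X+X^2/2$, so
\[
\E\int g\le\int u_J+2\epsilon_0^2+2\sum_{j=1}^J\frac{\epsilon_{j-1}^2}{\pi_j}\le(1+1/m)^2+C\epsilon_0^2.
\]
Let $j^*$ be the last index with $\xi_{j^*}=1$, or $0$ if there is none. The function $g$ is determined by $j^*$, by $\xi_1,\dots,\xi_{j^*}$, and by the brackets up to scale $j^*$. These can be encoded with length $C\tau\epsilon_{j^*}^{-d/2}$. The mean of this length is at most $C\tau\epsilon_0^{-d/2}$, because $\sum_j\pi_j2^{jd/2}<\infty$. Finally, $\epsilon_0^{-d/2}=m\epsilon_0^2=m^{d/(d+4)}$, which gives the claim.

\emph{Log-concave densities, $d\ge3$.} By Lemma~\ref{lem:env}, $\cF_0$ has an envelope $Me^{-c|x|}$, with $M\ge e$ and $c>0$ depending only on $d$. Choose a ball $B$ of radius $C\log n$ outside which the envelope has integral at most $1/n$. Let $g$ equal the envelope outside $B$.

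Let $I=[-\log n,\log M]$ and $H_s=\{x\in B:f(x)\ge e^s\}$. The sets $H_s$ are compact and convex, and on $B$,
\begin{equation}\label{eq:layer}
\log\max\{f,1/n\}=\log M-\int_I\mathbf 1_{B\setminus H_s}\,ds.
\end{equation}
We use Bronshtein's theorem \citep[Corollary~2.7.9]{vdVW}. For each $j\ge1$, it provides $\exp(C2^{j(d-1)/2})$ sets such that every compact convex subset of $B$ is contained in one of them with excess volume at most $2^{-j}|B|$. Take the first such set for $H_s$ in a fixed order. Let $H_s^j$ be the intersection of $B$ with the sets chosen at levels $1,\dots,j$.

Let $J\ge0$ be the least integer with $2^J\ge m^{2/(d+1)}$, and put $L_j=2^{J-j}$. Draw $s_{jl}$ independently and uniformly from $I$. On $B$, set
\[
g=Me^{-X},\qquad X=\sum_{j=1}^J\frac{|I|}{L_j}\sum_{l=1}^{L_j}\mathbf 1_{H^{j-1}_{s_{jl}}\setminus H^j_{s_{jl}}}.
\]
Then $\E X=\int_I\mathbf 1_{B\setminus H_s^J}\,ds$, so \eqref{eq:layer} gives $\E\log g\ge\log f$. On $[0,\infty)$, the first two derivatives of $e^{-x}$ are bounded by one in absolute value. Hence $\E e^{-X}\le e^{-\E X}+\frac12\Var X$, and
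\[
\int_BMe^{-\E X}\le1+\frac{|B|}n+M|I|\,2^{-J}|B|,\qquad\int_B\Var X\le\sum_{j=1}^J\frac{|I|^2}{L_j}2^{1-j}|B|=2J|I|^22^{-J}|B|.
\]
It follows that $m(\E\int g-1)\le Cm2^{-J}\log^{d+3}n\le CR(m)$. Since $d\ge3$, the logarithm of the number of possible functions $g$ is at most
\[
C\sum_{j=1}^JL_j2^{j(d-1)/2}\le CJ2^{J(d-1)/2}\le CR(m).\qedhere
\]
\end{proof}

\end{document}
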